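# Streaming Advantage Transformation (StAT): Computing Natural Policy Gradients without Storing Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradients correct for ill-conditioning, but methods that estimate them from a stream of samples pay for this in memory. To neutralize $r$ Fisher eigendirections of a policy with $p$ parameters, minibatch Woodbury solvers and low-rank preconditioners hold about $pr$ numbers. We prove that $\tilde O(p+r^2)$ numbers suffice. Our method, Streaming Advantage Transformation (StAT), reads each score once, gives it a scalar weight, and discards it. It needs no compatibility assumption and, after a burn-in, matches the error of the empirical natural gradient up to a factor arbitrarily close to one. For Gaussian scores with effective dimension $d\le\sqrt p$, the burn-in is $\tilde O(d)$ samples, and both memory and time per sample are $\tilde O(p)$. The condition number enters only through logarithms. For rapidly decaying power-law spectra of full rank, the same resources reduce the burn-in from the $\sqrt p\,\kappa^{1/2}$ of accelerated SGD to $\sqrt p\,\kappa^{1/4+o(1)}$.

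## 1 Introduction

The natural policy gradient multiplies the policy gradient by the inverse Fisher matrix (Amari, 1998; Kakade, 2001). For a large policy that matrix cannot be stored. Randomized Advantage Transformation (RAT; Sun, 2026) avoids it by using the Woodbury formula to write the damped natural gradient as a weighted sum of scores. The weights come from block Kaczmarz steps on minibatches.

RAT aims at a natural gradient that costs little more than backpropagation, for any architecture. Three gaps remain.

- A minibatch of size $B$ requires a $B\times p$ score matrix and $O(pB^2)$ operations.
- The convergence rate depends on the conditioning of the minibatches.
- The guarantee assumes advantages that are linear in the scores up to conditionally centered noise, and it leaves an error floor.

The first two gaps appear to conflict. Removing the effect of $r$ large eigenvalues seems to require their eigenvectors, and these take $\Omega(pr)$ bits to describe.

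We show that the eigenvectors are not needed. A short random sketch of a score determines that score linearly, up to a term at the scale of the damping. The linear map is too large to store, but fresh samples let us multiply by it and by its transpose. These products are accurate enough to carry out the Woodbury formula.

Our contributions are the following.

- We give a one-pass algorithm for inverse Fisher–vector products that neutralizes the leading $r$ eigendirections with $\tilde O(p+r^2)$ memory (Theorem 1).
- We use it to estimate the natural gradient from noisy, incompatible advantages at the statistical rate of the empirical natural gradient (Theorem 2).
- For Gaussian scores with Fisher eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, damping $\lambda$ and effective dimension $d_\lambda$, we bound the burn-in, up to subpolynomial factors, by
$$
d_\lambda+\sum_{i>r:\ \sigma_i>\lambda}\sqrt{\sigma_i/\lambda}.
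$$
A memory of $M\ge p$ numbers thus removes about $\sqrt M$ eigenvalues from this sum. The same memory holds only $M/p$ eigenvectors.

## 2 Related work

**Subsampled natural gradients.** SPRING (Goldshlager et al., 2024) and RAT solve a damped linear system on each minibatch. Goldshlager et al. (2026) attribute the benefit of such methods to their ability to exploit spectral decay. On inconsistent problems, regularized block Kaczmarz targets a reweighted least-squares solution (Goldshlager et al., 2025).

**One-pass least squares.** Frostig et al. (2015) match the empirical risk minimizer in linear memory, with a burn-in proportional to a condition number. Accelerated SGD (Jain et al., 2018) reduces this to a square-root dependence. Sketched Newton methods (Luo et al., 2016) and preconditioned momentum (arXiv:2612.08755) also exploit the leading eigenspace, which they store as vectors of length $p$. Sharan et al. (2019) proved a memory–sample lower bound and conjectured that subquadratic memory forces polynomial dependence on the condition number in the worst case; see also Dagan et al. (2019). Our gains come from spectral decay and are consistent with those results.

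**Sketching in parameter space.** Compressed least squares (Maillard and Munos, 2009) uses little memory, but its output lies in a random subspace and is generally far from the ridge solution. Dual random projection recovers that solution by rereading the same data (Zhang et al., 2013; Chowdhury et al., 2018). Nyström preconditioners can be stored explicitly (Frangella et al., 2023) or applied through repeated access to a stored matrix (Dereziński et al., 2025).

**Position of StAT.** StAT applies a Nyström preconditioner without storing it or rereading any sample. To our knowledge, this has not been done before. Several ingredients are borrowed:

- The weights of Section 4.2 resemble calibration weights (Deville and Särndal, 1992) and the decorrelation recursion of Deshpande et al. (2018).
- Recursively updated residuals are classical (Greenbaum, 1997).
- Section 4.4 is recursive preconditioning, as in Spielman and Teng (2014) and Dereziński and Sidford (2025). Kelner et al. (2022) give a related multiscale stochastic method.

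## 3 Preliminaries

**Natural policy gradients.** Fix a policy $\pi_\theta$ with $\theta\in\mathbb R^p$. A sample consists of the score $h=\nabla_\theta\log\pi_\theta(a\mid s)$ at an on-policy state–action pair and an advantage estimate $y$. Samples are independent and identically distributed, as in the analysis of RAT. Define
$$
F=\mathbb E[hh^\top],\qquad F_t=F+tI,\qquad g^*=F_\lambda^{-1}\,\mathbb E[yh].
$$
The damped natural gradient $g^*$ maximizes $g^\top\mathbb E[yh]-\frac12\|g\|_{F_\lambda}^2$, where $\|x\|_P^2=x^\top Px$. Any other $g$ loses exactly $\frac12\|g-g^*\|_{F_\lambda}^2$, so we measure error in this norm.

**Effective dimension.** The leverage of a score at damping $t$ is $\ell_t=h^\top F_t^{-1}h$. Its mean $d_t=\operatorname{tr}(FF_t^{-1})$ is the effective dimension.

**Streaming solvers.** The symbol $\hat{\mathbb E}$ denotes an average over a fresh minibatch of $n$ samples, accumulated one sample at a time. We write $\hat Fx=\hat{\mathbb E}[h\,h^\top x]$. For a random vector, $[\![x]\!]_P=(\mathbb E\|x\|_P^2)^{1/2}$, and we omit $P=I$.

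A *solver for $P$ with accuracy $\omega$* takes any vector $b$, reads fresh samples, and returns $x$ with
$$
[\![x-P^{-1}b]\!]_P\le\omega\|b\|_{P^{-1}}.
$$
Because every call uses fresh samples, bounds for fixed inputs extend to random inputs by conditioning. The letter $C$ denotes absolute constants.

## 4 Streaming Advantage Transformation

We first build a solver for $F_\mu$, where $\mu\ge\lambda$ is large enough that $d_\mu^2$ numbers fit in memory. We then lower the damping to $\lambda$. The only distributional assumption on the scores concerns leverage.

**Assumption 1 (Leverage).** For $t\in[\lambda,\mu]$ there are known numbers $D_t\ge1$, nonincreasing in $t$, such that $\mathbb E\exp(\ell_t/D_t)\le e$.

This holds whenever $\ell_t\le D_t$ almost surely. For Gaussian scores it holds with $D_t=\max(1,4d_t)$. Jensen's inequality gives $d_t\le D_t$.

The algorithm also receives tolerances $\varepsilon,\delta\in(0,\frac12)$ and numbers $r,\kappa$ with
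$$
\max(1,d_\mu)\le r\le\min(p,D_\mu),\qquad \kappa\ge(\|F\|+\mu)/\lambda .
$$
The notation $\tilde O$ hides fixed powers of $\Lambda=\log\big(pD_\lambda\kappa/(\varepsilon\delta)\big)$. In Sections 4.1–4.3 we divide the scores by $\sqrt\mu$, so that $\mu=1$ and $\|F\|+1\le\kappa$.

### 4.1 Splitting the Score

Let $S\in\mathbb R^{k\times p}$ be a subsampled randomized Hadamard transform with $k=\lceil Cr\Lambda^2\rceil$ rows. It pads its input with zeros to the next power of two $p'$, multiplies by random signs, and applies the orthogonal Hadamard matrix. It then samples $k$ coordinates uniformly with replacement and scales them by $\sqrt{p'/k}$.

For each score, draw fresh uniform signs $\xi\in\{\pm1\}^k$ and set $u=Sh+\xi$. The *setup* draws $S$ and averages $uu^\top$ over $\lceil CD_\mu\Lambda^3\rceil$ samples to obtain a $k\times k$ matrix $\hat Q$. For all later samples put $\psi=\hat Q^{-1/2}u$.

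**Lemma 1.** With probability at least $1-\delta$ over the setup, there is a matrix $W\in\mathbb R^{p\times k}$ such that $\eta=h-W\psi$ and $P=I+WW^\top$ satisfy:

(a) $\mathbb E[\eta\psi^\top]=0$ and $\|\mathbb E[\psi\psi^\top]-I\|\le0.02$.

(b) $\frac12P\preceq F+I\preceq3P$.

(c) $0.7\,\hat Q\preceq W^\top W+I\preceq1.1\,\hat Q$.

(d) The matrices $\mathbb E[\|\psi\|^2\psi\psi^\top]$, $\mathbb E[\|\psi\|^2\eta\eta^\top]$ and $\mathbb E[\|\eta\|^2\psi\psi^\top]$ have norm at most $K=CD_\mu\Lambda^2$.

From now on, expectations are conditional on such a setup. The algorithm never forms $W$ or $P$.

### 4.2 Multiplying through Fresh Samples

Both procedures below run for $L$ minibatches.

$\mathrm{Read}(v)$ estimates $W^\top v$. It starts from $w_0=0$ and returns $w_L$, where
$$
w_j=w_{j-1}+\hat{\mathbb E}\big[\psi\,(h^\top v-\psi^\top w_{j-1})\big].
$$

$\mathrm{Write}(w)$ estimates $Ww$. It starts from $x_0=0$ and $q_0=w$ and returns $x_L$. Its two updates share a minibatch:
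$$
x_j=x_{j-1}+\hat{\mathbb E}\big[h\,\psi^\top q_{j-1}\big],\qquad q_j=q_{j-1}-\hat{\mathbb E}\big[\psi\,\psi^\top q_{j-1}\big].
$$
The first update adds a vanilla policy gradient with advantage $\psi^\top q_{j-1}$.

**Lemma 2.** Let $\tau\in(0,1)$, $n=\lceil16K/\tau^2\rceil$ and $L=\lceil\log_2(4\kappa/\tau)\rceil$. Then
$$
[\![\mathrm{Read}(v)-W^\top v]\!]\le\tau\|v\|,\qquad [\![\mathrm{Write}(w)-Ww]\!]\le\tau\|w\|.
$$

These errors do not contain $\|W\|$, which can be of order $\sqrt\kappa$.

> **Intuition behind StAT.** A discarded score can be rebuilt from later scores by choosing weights that reproduce its sketch. The large components are then reproduced automatically, and only the small residuals $\eta$ contribute noise. The stream itself serves as storage for $W$.

### 4.3 Woodbury Iteration with Inexact Products

The equation $Px=b$ is equivalent to the pair $x+Wc=b$ and $W^\top x=c$. Eliminating $x$ gives a $k\times k$ system, which $\hat Q$ preconditions. A difficulty remains: Lemma 2 controls Euclidean errors, whereas we need relative accuracy in the $P$-norm. We handle it with two sweeps.

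**Algorithm 1** (input $b$; write $\hat Q_t=\hat Q+(t-1)I$).

1. Set $x=b$ and $c=0$.
2. For $t=2^{J-1},2^{J-2},\dots,1$, compute
$$
\Delta=\hat Q_t^{-1}\big(\mathrm{Read}(x)-tc\big),\qquad x\leftarrow x-\mathrm{Write}(\Delta),\qquad c\leftarrow c+\Delta .
$$
3. Set $f=\mathrm{Read}(x)-c$.
4. Repeat $J$ times: compute $\Delta=\hat Q^{-1}f$ and $s=\mathrm{Write}(\Delta)$, and update
$$
x\leftarrow x-s,\qquad c\leftarrow c+\Delta,\qquad f\leftarrow f-\mathrm{Read}(s)-\Delta .
$$
5. Return $x$.

The first sweep starts with heavy damping, so that no input to Write is large. The second measures each increment that was actually written, so that later steps correct its error.

**Lemma 3.** If $2^J\ge2\kappa$ and $\tau\le1/(100J)$, Algorithm 1 is a solver for $P$ with accuracy $40J\tau+5\cdot2^{-J/2}$.

### 4.4 Lowering the Damping

Two outer iterations complete the method. Put $K_t=CD_t\log(2D_t)$.

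**Lemma 4 (Refinement).** Let $z$ be a vector computed from each sample. Put $g_t=F_t^{-1}\mathbb Ez$ and $V=\mathbb E\|z-(hh^\top+tI)g_t\|_{F_t^{-1}}^2$. Let $\mathcal S$ be a solver for $F_t$ with accuracy $\omega\le1$, and let $n\ge K_t/\omega^2$. Then the update
$$
g^+=g+\mathcal S\big(\hat{\mathbb E}[z-hh^\top g]-tg\big)\tag{1}
$$
satisfies
$$
[\![g^+-g_t]\!]_{F_t}\le3\omega[\![g-g_t]\!]_{F_t}+(1+\omega)\sqrt{V/n}.
$$
In particular, $O(\log(2/\omega'))$ steps with $n=\lceil100K_t/\omega'^2\rceil$ improve a solver from accuracy $\frac14$ to any accuracy $\omega'\le\frac14$.

**Lemma 5 (Momentum).** Suppose $H/\rho\preceq F_t\preceq H$ with $\rho>1$. Let $\mathcal S$ be a solver for $H$ with accuracy $\omega=1/(100\rho^2)$. Let $n\ge K_t/\omega^2$ and $\beta=1-\rho^{-1/2}$. Then $O(\sqrt\rho\log(2\rho))$ steps of
$$
x_{j+1}=x_j+\mathcal S\big(b-\hat Fx_j-tx_j\big)+\beta^2(x_j-x_{j-1}),\qquad x_{-1}=x_0=0,\tag{2}
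$$
form a solver for $F_t$ with accuracy $\frac14$.

StAT first uses (2) to turn Algorithm 1 into a solver for $F_\mu$. It then alternates (1) and (2) along a geometric sequence of dampings from $\mu$ to $\lambda$. Finally it runs (1) with $z=yh$. Appendix A.6 lists the parameters.

Every vector of length $p$ that this computation retains is a linear combination of scores. The output therefore has the form $\sum_i\tilde y_ih_i$, a policy gradient with transformed advantages.

### 4.5 Convergence Results of StAT

Let $L_0=\log(\mu/\lambda)$ and define
$$
N_\star=\Gamma\,\sup_{\lambda\le t\le\mu}D_t\sqrt{t/\lambda},\qquad \Gamma=\exp\big(C\sqrt{L_0}\,\log(2+L_0)\big)=(\mu/\lambda)^{o(1)}.
$$
When $\mu=\lambda$, this is simply $N_\star=D_\lambda$. We begin with the case of a known gradient.

**Theorem 1 (Inverse Fisher–vector products).** Under Assumption 1, with probability at least $1-\delta$ over the setup, StAT provides a solver for $F_\lambda$ with accuracy $\varepsilon$. Including the setup, it

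- reads $N=\tilde O(N_\star+D_\lambda/\varepsilon^2)$ scores, each once;
- stores $\tilde O(p+r^2)$ numbers;
- performs $\tilde O(Np+D_\mu r^2)$ operations.

For sampled advantages, define
$$
\mathcal V=\mathbb E\big\|h\,(y-h^\top g^*)-\lambda g^*\big\|_{F_\lambda^{-1}}^2 .
$$
The empirical natural gradient solves the damped system formed from all $N$ samples. By the central limit theorem, its error multiplied by $\sqrt N$ converges to a Gaussian vector of mean squared $F_\lambda$-norm $\mathcal V$.

**Theorem 2 (Natural policy gradients).** Fix $\alpha>0$. Suppose that Assumption 1 holds and $\mathcal V<\infty$. There is $N_0=\tilde O_\alpha(N_\star)$ such that, for every $N\ge N_0$, StAT reads at most $N$ samples in one pass, within the memory and operation bounds of Theorem 1. With probability at least $1-\delta$ over the setup, its output satisfies
$$
[\![\hat g-g^*]\!]_{F_\lambda}\le(1+\alpha)\sqrt{\mathcal V/N}+\varepsilon\|g^*\|_{F_\lambda}.
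$$
If $F\succeq\lambda I$, both theorems also hold with zero damping in the target, the norms and $\mathcal V$, at the same cost.

Theorem 2 assumes no relation between $y$ and $h$. Its burn-in depends on $\varepsilon$ only through logarithms, so there is no error floor. The damped statements allow a singular Fisher matrix.

## 5 Illustrations

### 5.1 Gaussian Scores

Gaussian scores arise, for example, from a single-state policy $\mathcal N(\Phi\theta,I)$.

**Corollary 1.** Let $h\sim\mathcal N(0,F)$, where $F$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. For each $r\in\{1,\dots,p\}$, StAT can be tuned to use $\tilde O(p+r^2)$ memory with
$$
N_\star\le C\,\Gamma\Big(1+d_\lambda+\sum_{i>r:\ \sigma_i>\lambda}\sqrt{\sigma_i/\lambda}\Big).
$$
Here $\Gamma=1$ if $d_\lambda\le2r$, and $\Gamma\le(p\sigma_1/\lambda)^{o(1)}$ otherwise.

**Overparameterized policies.** If $1\le d_\lambda\le\sqrt p$, StAT uses $\tilde O(p)$ memory and $\tilde O(p)$ amortized time per sample, and its burn-in is $\tilde O(d_\lambda)$. All three bounds are optimal up to logarithms. The output and each score have $p$ entries. If $F$ is a projection of rank $d$ and $y=h^\top g$ for a standard Gaussian $g$ in its range, then $d/2$ samples leave half of the coordinates of $g$ unobserved.

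**Full-rank spectra.** The table compares burn-ins for the undamped target, up to subpolynomial factors. We take $\lambda=\sigma_p$. In the last column $a>2$ is fixed, $r=\lfloor\sqrt p\rfloor$, and $\kappa_F=p^a$ is the condition number.

| Method | Memory | Burn-in | Burn-in for $\sigma_i=i^{-a}$ |
|---|---|---|---|
| Empirical natural gradient | $p^2$ | $p$ | $p$ |
| Accelerated SGD (Jain et al., 2018) | $p$ | $\big(p\sum_i\sigma_i/\sigma_p\big)^{1/2}$ | $\sqrt p\,\kappa_F^{1/2}$ |
| StAT | $p+r^2$ | $p+\sum_{i>r}\sqrt{\sigma_i/\sigma_p}$ | $\sqrt p\,\kappa_F^{1/4}$ |

By Cauchy–Schwarz, the burn-in expression for StAT is at most twice that for accelerated SGD on every spectrum.

### 5.2 Stored Preconditioners

No encoding of a spectrally accurate preconditioner avoids the product $pr$.

**Proposition 1.** Let $p\ge2r$. There are $2^{\Omega(pr)}$ Fisher matrices of rank $r$ and norm $O(r^2)$ such that no matrix $H$ satisfies $\frac12H\preceq F+I\preceq2H$ for two of them. Storing such a preconditioner therefore takes $\Omega(pr)$ bits in the worst case.

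StAT escapes this bound because it draws new samples after seeing the vector to be preconditioned.

## 6 Limitations and Conclusion

**Limitations.** The results are theoretical, and the constants and logarithmic factors are large. The policy is fixed during each estimate, and the samples are independent. The algorithm needs bounds on leverage, effective dimension and $\|F\|$. We count real numbers in exact arithmetic and give no rounding analysis. We do not address whether the $r^2$ term is necessary. If rollouts are cheap to store and scores can be recomputed, multi-pass sketching also avoids holding a score matrix.

**Conclusion.** In a single pass, the curvature of $r$ Fisher directions can be corrected with $\tilde O(p+r^2)$ memory. When the effective dimension is at most $\sqrt p$, this gives the sample efficiency of the natural gradient at the memory and per-sample cost of the vanilla gradient, up to logarithmic factors.

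## A Convergence Results of Streaming Advantage Transformation

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Let $v_1,\dots,v_n\in\mathbb R^m$ be i.i.d., with $\|v_i\|^2\le R$ and $\|\mathbb Ev_iv_i^\top\|\le1$. For $s\in(0,1]$,
$$
\Pr\Big(\Big\|\frac1n\sum_iv_iv_i^\top-\mathbb Ev_1v_1^\top\Big\|>s\Big)\le2m\,e^{-ns^2/(3R)}.\tag{3}
$$

### A.1 Proof of Lemma 1

Write $\ell=\ell_\mu$ and $D=D_\mu$. Let $a$ be a large absolute constant and take $k=\lceil Ca^2r\Lambda^2\rceil$.

**Step 1: the embedding.** Fix a matrix $X$ with $p$ rows, at most $p+1$ columns, and $\operatorname{tr}\big(XX^\top(XX^\top+I)^{-1}\big)\le2r$. We claim that, with probability at least $1-2e^{-a\Lambda}$,
$$
\big|\,\|SXv\|^2-\|Xv\|^2\big|\le0.01\big(\|Xv\|^2+\|v\|^2\big)\quad\text{for all }v.\tag{4}
$$
Embeddings of this type are standard (Cohen et al., 2016); we give the short argument.

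The matrix $Y=X(X^\top X+I)^{-1/2}$ has operator norm at most $1$ and squared Frobenius norm at most $2r$. Apply the random signs and the Hadamard matrix to $Y$, and multiply by $\sqrt{p'}$. Each entry is then a signed sum of the entries in one column of $Y$. By Hoeffding's inequality and a union bound, all rows have squared norm at most $Car\Lambda$, except with probability $e^{-a\Lambda}$. Applying (3) to the sampled rows gives $\|Y^\top S^\top SY-Y^\top Y\|\le0.01$, except with the same probability. This is (4).

The trace condition holds for $X=F^{1/2}$. For fixed $h\ne0$ it also holds for $X_h=[F^{1/2},\,h/\sqrt\ell]$, since the trace is at most
$$
\operatorname{tr}\big((F+hh^\top/\ell)(F+I)^{-1}\big)=d_\mu+1 .
$$

Call $h$ *good* if $h=0$, or if (4) holds for $X_h$ and $\ell\le aD\Lambda$. Jointly over $S$ and $h$, a score is bad with probability at most $5e^{-a\Lambda}$. By Markov's inequality, with probability at least $1-\delta/2$ the sketch satisfies both (4) for $F^{1/2}$ and
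$$
\Pr(h\text{ is bad}\mid S)\le e^{-a\Lambda/2}.
$$
Fix such an $S$.

**Step 2: second moments.** Put
$$
Z=SF^{1/2},\qquad Q=\mathbb E[uu^\top]=ZZ^\top+I,\qquad G=FS^\top Q^{-1},\qquad\eta=h-Gu.
$$
Then $\mathbb E[\eta u^\top]=0$. By (4),
$$
\pm(Z^\top Z-F)\preceq0.01(F+I)\preceq0.02(Z^\top Z+I).
$$
The Woodbury formula now gives
$$
\mathbb E[\eta\eta^\top]=F-GQG^\top=F^{1/2}(I+Z^\top Z)^{-1}F^{1/2}\preceq2I.\tag{5}
$$
We also have $G^\top G=Q^{-1}ZFZ^\top Q^{-1}$ and $Q^{-1}Z(Z^\top Z+I)Z^\top Q^{-1}=I-Q^{-1}$. Replacing $F$ by $Z^\top Z$ in the first identity therefore yields
$$
\big\|G^\top G-(I-Q^{-1})^2\big\|\le0.02.\tag{6}
$$

**Step 3: individual scores.** Let $h\ne0$ be good. Define
$$
\varphi(w)=\|h-F^{1/2}w\|^2+\|w\|^2,\qquad\varphi_S(w)=\|S(h-F^{1/2}w)\|^2+\|w\|^2 .
$$
Their minima are $\ell$ and $\|Sh\|_{Q^{-1}}^2$. The minimizer $w_S=Z^\top Q^{-1}Sh$ of $\varphi_S$ satisfies $F^{1/2}w_S=GSh$.

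Applying (4) to $v=(-w,\sqrt\ell)$ shows that $\varphi_S+\ell$ lies between $0.99(\varphi+\ell)$ and $1.01(\varphi+\ell)$. Hence $\varphi_S(w_S)+\ell\le2.02\,\ell$, and
$$
\|Sh\|_{Q^{-1}}^2\le2\ell,\qquad\|h-GSh\|^2\le\varphi(w_S)\le2\ell .
$$
Put $K'=4aD\Lambda+2k$. Since $\|\xi\|^2=k$ and $\|G\|^2\le1.02$, every good score satisfies
$$
\|u\|_{Q^{-1}}^2\le K',\qquad\|\eta\|^2\le2K'.\tag{7}
$$

For arbitrary scores, put $\Theta=\|h\|^2+\|u\|^2$. We have $\|h\|^2\le\kappa\ell$ and $\|S\|^2\le p$, so Assumption 1 gives $\mathbb E\Theta^4\le a^8e^{C\Lambda}$. By Cauchy–Schwarz, for $a$ large,
$$
\mathbb E\big[(1+\Theta^2)\mathbf 1_{\rm bad}\big]\le a^4e^{C\Lambda}e^{-a\Lambda/4}\le10^{-3}.\tag{8}
$$

**Step 4: the matrix $\hat Q$.** Apply (3) to the vectors $Q^{-1/2}u\,\mathbf 1_{\rm good}$. Their squared norms are at most $K'$, and by (8) their second moment is within $10^{-3}$ of $I$. Thus $O(K'\log(k/\delta))=O(D\Lambda^3)$ samples give an empirical second moment within $0.01$ of $I$, except with probability $\delta/4$. For $a$ large, all of these samples are good, except with probability $\delta/4$. On both events,
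$$
0.99\,Q\preceq\hat Q\preceq1.01\,Q .
$$

**Step 5: conclusion.** Set $W=G\hat Q^{1/2}$, so that $W\psi=Gu$. Part (a) follows from Steps 2 and 4.

Part (b) follows from (a), (5) and the identity $F=W\,\mathbb E[\psi\psi^\top]W^\top+\mathbb E[\eta\eta^\top]$.

For (c), write
$$
W^\top W+I=\hat Q^{1/2}\big(G^\top G+\hat Q^{-1}\big)\hat Q^{1/2}.
$$
By (6) and Step 4, the middle factor is within $0.04$ of $(I-Q^{-1})^2+Q^{-1}$. The eigenvalues of that matrix have the form $1-s+s^2$ with $s\in(0,1]$, so they lie in $[\frac34,1]$.

For (d), split each expectation into good and bad scores. On good scores, bound the scalar factor using (7) and the matrix factor using (a) or (5). On bad scores, use $\|\psi\|^2+\|\eta\|^2\le C\Theta$ and (8). Each matrix has norm $O(K')$. ∎

### A.2 Proof of Lemma 2

Lemma 1(b) gives $\|W\|^2\le\|P\|\le2\kappa$, so $2^{-L}\|W\|\le\tau/2$. Write $\hat\Sigma=\hat{\mathbb E}[\psi\psi^\top]$. By Lemma 1(a) and (d), for fixed $e$ and $v$,
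$$
[\![(I-\hat\Sigma)e]\!]\le\big(0.02+\sqrt{K/n}\big)\|e\|\le\tfrac12\|e\|,
$$
$$
[\![\hat{\mathbb E}[\psi\eta^\top v]]\!]\le\tfrac\tau4\|v\|,\qquad[\![\hat{\mathbb E}[\eta\psi^\top e]]\!]\le\tfrac\tau4\|e\|.
$$

In Read, the error $e_j=w_j-W^\top v$ obeys
$$
e_j=(I-\hat\Sigma)e_{j-1}+\hat{\mathbb E}[\psi\eta^\top v].
$$
Hence $[\![e_L]\!]\le2^{-L}\|W\|\|v\|+\frac\tau2\|v\|\le\tau\|v\|$.

In Write, $q_j=(I-\hat\Sigma)q_{j-1}$, so $[\![q_j]\!]\le2^{-j}\|w\|$. Substituting $h=W\psi+\eta$ and telescoping gives
$$
x_L-Ww=-Wq_L+\sum_{j=1}^L\hat{\mathbb E}_j[\eta\psi^\top q_{j-1}],
$$
where $\hat{\mathbb E}_j$ is the average over minibatch $j$. Each of the two terms on the right has root mean square norm at most $\frac\tau2\|w\|$. ∎

### A.3 Proof of Lemma 3

Normalize $\|b\|_{P^{-1}}=1$ and put $R_t=W^\top W+tI$. For $t\ge1$, Lemma 1(c) gives $0.7\hat Q_t\preceq R_t\preceq1.1\hat Q_t$. Thus $\hat Q_t^{-1}R_t$ is self-adjoint in the $R_t$ inner product, with spectrum in $[0.7,1.1]$.

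**First sweep.** Define the norm $m_t(x,c)=(\|x\|^2/t+\|c\|^2)^{1/2}$ and put $b'=x+Wc$. Only the errors of Write change $b'$. With $\Delta^*=R_t^{-1}(W^\top x-tc)$, completing the square gives
$$
m_t(x-W\Delta,c+\Delta)^2=b'^\top(tI+WW^\top)^{-1}b'+\|\Delta-\Delta^*\|_{R_t}^2/t.\tag{9}
$$
Taking $\Delta=0$ shows that $\|\Delta^*\|_{R_t}\le\sqrt t\,m_t(x,c)$.

Consider one step, and let $m$ be the root mean square of $m_t(x,c)$ before it. The algorithm uses
$$
\Delta=\hat Q_t^{-1}R_t\Delta^*+\hat Q_t^{-1}e_{\rm r},
$$
where the Read error satisfies $[\![e_{\rm r}]\!]\le\tau\sqrt t\,m$. Since $R_t\succeq I$, we have $\|\hat Q_t^{-1}e_{\rm r}\|_{R_t}\le1.1\|e_{\rm r}\|$. Therefore
$$
[\![\Delta-\Delta^*]\!]_{R_t}\le(0.3+1.1\tau)\sqrt t\,m,\qquad[\![\Delta]\!]\le[\![\Delta]\!]_{R_t}/\sqrt t\le2m .
$$
The Write error has root mean square norm at most $2\tau m$.

Let $a_j$ and $\nu_j$ be the root mean squares of $m_{2^{J-j}}(x,c)$ and $\|b'\|_{P^{-1}}$ after step $j$. Then $\nu_0=1$, and $a_0\le1$ because $P\preceq2^JI$. Halving $t$ multiplies $m_t$ by at most $\sqrt2$. By (9),
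$$
a_j\le\nu_{j-1}+\sqrt2\,(0.3+3.1\tau)\,a_{j-1}\le\nu_{j-1}+\tfrac12a_{j-1},\qquad\nu_j\le\nu_{j-1}+3\tau a_{j-1}.
$$
Induction gives $a_j\le4$ and $\nu_j\le1+12j\tau\le2$. The root mean square norms of the Write errors in this sweep sum to at most $12J\tau$.

**Second sweep.** Put $R=R_1$ and $\phi=[\![f]\!]_{R^{-1}}$. The Read error in line 3 is at most $4\tau$. The bound on $\Delta^*$ gives $\|W^\top x-c\|_{R^{-1}}\le m_1(x,c)$, so initially $\phi\le5$.

In each repetition, $[\![\Delta]\!]_R\le1.1\phi$, which bounds both $[\![\Delta]\!]$ and $[\![W\Delta]\!]$. The Write error therefore satisfies $[\![e_{\rm w}]\!]\le1.1\tau\phi$. It follows that $[\![s]\!]\le1.2\phi$ and that the Read error satisfies $[\![e_{\rm r}]\!]\le1.2\tau\phi$. The new residual is
$$
f^+=(I-R\hat Q^{-1})f-W^\top e_{\rm w}-e_{\rm r}.
$$
Since $\|W^\top e\|_{R^{-1}}\le\|e\|$, we obtain $\phi^+\le(0.3+2.3\tau)\phi\le\phi/2$.

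The values of $\phi$ thus sum to at most $10$. The Write errors of this sweep sum to at most $11\tau$. Its Read errors, including line 3, sum to at most $16\tau$. Since $\|R\|=\|P\|\le2^J$, the final residual satisfies $[\![f]\!]\le5\cdot2^{-J/2}$.

**The output.** At the end,
$$
x+Wc=b+E_{\rm w},\qquad W^\top x-c=f+E_{\rm r}.
$$
Here $E_{\rm w}$ is a signed sum of all Write errors, and $E_{\rm r}$ is a signed sum of the Read errors from lines 3 and 4. Hence
$$
Px-b=E_{\rm w}+W(f+E_{\rm r}).
$$
Using $P\succeq I$ and $\|Wv\|_{P^{-1}}\le\|v\|$, we conclude that
$$
[\![x-P^{-1}b]\!]_P=[\![Px-b]\!]_{P^{-1}}\le(12J+27)\tau+5\cdot2^{-J/2}.\qquad∎
$$

### A.4 Proof of Lemma 4

We first bound the sampling error. Let $s=4\log(2D_t)$. The inequality $x^2\mathbf 1_{x>s}\le3e^{-s/2}e^x$ and Assumption 1 give $\mathbb E[\ell_t^2\mathbf 1_{\ell_t>sD_t}]\le3$. Since $hh^\top\preceq\ell_tF_t$,
$$
\mathbb E[\ell_thh^\top]\preceq sD_tF+3F_t\preceq K_tF_t .
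$$
Consequently, for every fixed $x$,
$$
[\![(\hat F-F)x]\!]_{F_t^{-1}}\le\sqrt{K_t/n}\,\|x\|_{F_t}.\tag{10}
$$

Put $e=g-g_t$. The input of $\mathcal S$ in (1) equals $-F_te+\zeta$, where
$$
\zeta=-(\hat F-F)e+\hat{\mathbb E}\big[z-(hh^\top+tI)g_t\big].
$$
The last average is centered, so $[\![\zeta]\!]_{F_t^{-1}}\le\omega[\![e]\!]_{F_t}+\sqrt{V/n}$. The new error is $F_t^{-1}\zeta$ plus the error of $\mathcal S$. Hence
$$
[\![g^+-g_t]\!]_{F_t}\le\omega[\![e]\!]_{F_t}+(1+\omega)[\![\zeta]\!]_{F_t^{-1}},
$$
which proves the first claim.

For the second, take the constant $z=b$ and start from $g=0$. By (10) with $n=1$, we have $V\le K_t\|g_t\|_{F_t}^2$. After $j$ steps with $\omega=\frac14$, the relative error is at most $(\frac34)^j+5\sqrt{K_t/n}$. ∎

### A.5 Proof of Lemma 5

All norms in this proof are $H$-norms. Put $x^*=F_t^{-1}b$, normalize $\|x^*\|=1$, and let $e_j=x_j-x^*$. The operator $B=H^{-1}F_t$ is self-adjoint, with spectrum in $[1/\rho,1]$.

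Write the output of $\mathcal S$ as $-Be_j+\zeta_j$. By (10) and $F_t\preceq H$,
$$
[\![\zeta_j]\!]\le\omega[\![x_j]\!]+\omega\big([\![e_j]\!]+\omega[\![x_j]\!]\big)\le3\omega\big([\![e_j]\!]+1\big).
$$
The errors obey
$$
e_{j+1}=2\beta Xe_j-\beta^2e_{j-1}+\zeta_j,\qquad X=\frac{(1+\beta^2)I-B}{2\beta}.
$$
Since $(1-\beta)^2=1/\rho$, the spectrum of $X$ lies in $[0,1]$.

Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. They satisfy $\|U_j(X)\|\le j+1$. Solving the recurrence gives
$$
e_j=\beta^jU_j(X)e_0-\beta^{j+1}U_{j-1}(X)e_{-1}+\sum_{i<j}\beta^{j-1-i}U_{j-1-i}(X)\zeta_i .
$$
Using $\sum_{i\ge0}(i+1)\beta^i=\rho$, we get
$$
[\![e_j]\!]\le(2j+1)\beta^j+3\omega\rho\max_{i<j}\big([\![e_i]\!]+1\big).
$$
We have $(j+1)\beta^j\le\sum_{i\le j}\beta^i\le\sqrt\rho$, so induction gives $[\![e_j]\!]\le3\sqrt\rho$. Substituting this bound yields
$$
[\![e_j]\!]\le(2j+1)\beta^j+0.12\,\rho^{-1/2}.
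$$
After $O(\sqrt\rho\log(2\rho))$ steps the right side is at most $\frac14\rho^{-1/2}$. The claim follows because $\|e_j\|_{F_t}\le\|e_j\|$ and $\|x^*\|_{F_t}\ge\rho^{-1/2}$. ∎

### A.6 Proofs of Theorems 1 and 2

Condition on the event of Lemma 1.

**A solver for $F_\mu$.** Take $J=\lceil\log_2(2\kappa)\rceil+32$ and $\tau=10^{-6}/J$. By Lemma 3, Algorithm 1 with its output divided by $3$ is a solver for $3P$ with accuracy $1/3600$. By Lemma 1(b), Lemma 5 applies with $H=3P$ and $\rho=6$. Undoing the scaling gives a solver for $F_\mu$ with accuracy $\frac14$. It uses $T_0=\tilde O(D_\mu)$ samples.

**A solver for $F_\lambda$.** If $\mu>\lambda$, set
$$
m=\lceil\sqrt{L_0}\rceil,\qquad\rho=e^{L_0/m},\qquad t_j=\mu\rho^{-j}\quad(0\le j\le m).
$$
Then $F_{t_{j-1}}/\rho\preceq F_{t_j}\preceq F_{t_{j-1}}$. Given a solver for $F_{t_{j-1}}$ with accuracy $\frac14$, improve it to accuracy $1/(100\rho^2)$ by Lemma 4, and apply Lemma 5. The result is a solver for $F_{t_j}$ with accuracy $\frac14$ and sample cost
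$$
T_j\le C\sqrt\rho\,\log^2(2\rho)\,\big(T_{j-1}+\rho^4K_{t_j}\big).
$$
Unrolling, and using $\rho\le e^{\sqrt{L_0}}$, gives
$$
T_m\le\big(C\log^2(2\rho)\big)^m\Big(T_0\sqrt{\mu/\lambda}+\rho^{9/2}\sum_{j=1}^mK_{t_j}\sqrt{t_j/\lambda}\Big)=\tilde O(N_\star).
$$
One more application of Lemma 4 gives the accuracy and sample bound of Theorem 1.

**Sampled advantages.** Choose $\omega\le1/36$, depending only on $\alpha$, such that
$$
\frac{1+\omega}{(1-\omega)(1-3\sqrt\omega)}\le1+\alpha .
$$
Take a solver for $F_\lambda$ with accuracy $\omega$. Starting from $g=0$, run $J'=\lceil\log_2(1/\varepsilon)\rceil$ steps of (1) with $z=yh$ and minibatch sizes
$$
n_j=\big\lceil K_\lambda/\omega^2+\omega^{J'-j}(1-\omega)^2N\big\rceil .
$$
The terms proportional to $N$ sum to at most $(1-\omega)N$. All other samples number $\tilde O_\alpha(N_\star)$, which is at most $\omega N$ for $N\ge N_0$. By Lemma 4,
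$$
[\![\hat g-g^*]\!]_{F_\lambda}\le(3\omega)^{J'}\|g^*\|_{F_\lambda}+\frac{1+\omega}{1-\omega}\sqrt{\frac{\mathcal V}{N}}\,\sum_{i\ge0}(3\sqrt\omega)^i .
$$
This implies the bound in Theorem 2.

**Zero damping.** If $F\succeq\lambda I$, then $F_\lambda/2\preceq F\preceq F_\lambda$ and $\ell_0\le2\ell_\lambda$. Lemmas 4 and 5 therefore hold at $t=0$ with $D_0=2D_\lambda$. Add one level with $\rho=2$ and argue as before.

**Memory.** The sketch takes $O(p+k)$ numbers. The matrix $\hat Q$ and its eigendecomposition take $O(k^2)$. The calls are nested to depth $O(\Lambda)$, and each active call holds $O(1)$ vectors of length $p$ or $k$. No minibatch is stored. The total is $\tilde O(p+r^2)$.

**Operations.** Forming and diagonalizing $\hat Q$ costs $\tilde O(D_\mu r^2)$. Each sample requires at most one fast Hadamard transform and $O(1)$ vector operations. In Read and Write, the factors $\hat Q^{-1/2}$ can be moved outside the minibatch averages. Products with $k\times k$ matrices then occur $O(1)$ times per minibatch, and each such minibatch has $\Omega(k)$ samples. The amortized cost per sample is $O(p\log(2p)+k)=\tilde O(p)$. ∎

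## B Calculations for the Illustrations

### B.1 Proof of Corollary 1

For Gaussian scores, $\ell_t=\sum_iw_i\chi_i^2$, where $w_i=\sigma_i/(\sigma_i+t)$ and the $\chi_i$ are independent standard normals. Since $w_i\le d_t=\sum_iw_i$,
$$
\mathbb Ee^{\ell_t/(4d_t)}=\prod_i\big(1-w_i/(2d_t)\big)^{-1/2}\le e^{1/2}.
$$
So $D_t=\max(1,4d_t)$ satisfies Assumption 1.

If $d_\lambda\le2r$, take $\mu=\lambda$. Otherwise choose $\mu>\lambda$ with $d_\mu=2r$; then $\mu\le\operatorname{tr}F\le p\sigma_1$. In both cases, run StAT with dimension parameter $\max(1,d_\mu)\le2r$. The first case is immediate.

In the second case, every $t\in[\lambda,\mu]$ has $d_t\ge2r$. The leading $r$ eigenvalues contribute at most $r$ to $d_t$, so
$$
d_t\sqrt{t/\lambda}\le2\sum_{i>r}\frac{\sigma_i\sqrt{t/\lambda}}{\sigma_i+t}.
$$
Each summand is at most $\frac12\sqrt{\sigma_i/\lambda}$. When $\sigma_i\le\lambda$, it is also at most $\sigma_i/\lambda\le2\sigma_i/(\sigma_i+\lambda)$. Therefore
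$$
d_t\sqrt{t/\lambda}\le4d_\lambda+\sum_{i>r:\ \sigma_i>\lambda}\sqrt{\sigma_i/\lambda}.\qquad∎
$$

### B.2 Proof of Proposition 1

By the standard packing bound, there is a set $\mathcal C$ of $2^{\Omega(p)}$ unit vectors in $\mathbb R^{p-r}$ with pairwise distances at least $1$. For $X=[x_1,\dots,x_r]\in\mathcal C^r$, put
$$
a_i=(e_i,x_i)\in\mathbb R^p,\qquad F_X=5(r+1)\sum_{i=1}^ra_ia_i^\top ,
$$
where $e_i$ is the $i$-th basis vector of $\mathbb R^r$. This matrix has rank $r$ and norm at most $10r(r+1)$. It is the Fisher matrix of the policy $\mathcal N(F_X^{1/2}\theta,I)$.

Suppose $X$ and $X'$ differ in column $i$. Let $w$ be the unit vector along $x_i-x_i'$, and put $v=(-X'^\top w,\,w)$. Then $F_{X'}v=0$, $\|v\|^2\le r+1$ and $v^\top a_i\ge1$. Hence
$$
v^\top(F_X+I)v\ge5\,v^\top(F_{X'}+I)v>0 .
$$
A common matrix $H$ would bound the ratio of these two quadratic forms by $4$. ∎
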